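# Consistency of two-stage propensity score matching in case–control studies: a proof by counting

Claude

*Autonomous unpublished manuscript*

## Abstract

Propensity scores fitted to controls can be used to adjust for confounding in case–control studies. Liu et al. recently proposed a two-stage matching estimator of the marginal risk ratio among the treated, and argued for its consistency under exact matching on a score with finitely many values. Their argument follows the conditional means of random matching weights through the sampling mechanism and a potential outcome model. In this paper, we compute the weights instead. Each is a ratio of two cell counts, so the estimator is the classical standardized morbidity ratio, and the theorem follows from the law of large numbers in a few lines. Separately, we show by example that the restriction on the matching radii cannot simply be dropped, and we give an extension to arbitrary score distributions.

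**Key words**: Propensity scores, case–control studies, radius matching, standardized morbidity ratio, consistency

## Introduction

Matching on the propensity score is a familiar way to control confounding in observational research [1]. In a case–control (CC) study, the score can be estimated from the controls, provided that their exposure distribution given covariates is that of the source population [2,3]. Liu et al. [4] used this fact to construct a two-stage procedure. Treated controls are first matched to untreated controls, and the resulting weights are then passed on to untreated cases.

Their Theorem 1 (Appendix D of [4]) states that this estimator converges to the marginal risk ratio among the treated (mRRT). Its proof, the only one we know of, adopts from Li and Greene [5] the setting of exact matching on a score with finitely many values. It approximates the conditional mean of a matching weight and then carries that mean through a long chain of identities involving inclusion probabilities and potential outcomes. In passing to the limit, it treats each weight as a function of the participant's own covariates, although the weight depends on the whole control sample.

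Older work suggests a shorter route. Miettinen [6,7] estimated the standardized morbidity ratio (SMR) from stratified CC data using cell counts alone, and Sato and Matsuyama [8] expressed standardization to the treated as weighting by the treatment odds. For cohort data, Lin et al. [9] showed that matching counts estimate a density ratio, and Kormos et al. [10] established asymptotic normality of one-stage radius matching under smoothness and overlap conditions.

In this paper, we observe that two-stage exact matching reproduces Miettinen's estimator in the sample itself. The SMR formula and the odds-weighting identity are classical; our contribution is the reduction to them. Appendix A contains the entire proof of the theorem of Liu et al. Appendices B and C go beyond their setting and are not needed for that proof.

## Methodology

Let $A$ be a binary treatment, $Y$ a binary outcome and $\boldsymbol C$ the covariates. The symbols $\mathbb P$ and $\mathbb E$ refer to the source population, and $\pi(\boldsymbol C)=\mathbb P(A=1\mid \boldsymbol C)$. The target is

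$$
\psi_{mRRT}=\frac{\mathbb P(Y=1\mid A=1)}{\mathbb E\{\mathbb P(Y=1\mid A=0,\boldsymbol C)\mid A=1\}}
=\frac{\mathbb E(YA)}{\mathbb E\{\pi(\boldsymbol C)\,\mathbb P(Y=1\mid A=0,\boldsymbol C)\}},\tag{1}
$$

whose denominator is assumed positive. If $Y=Y^{(A)}$ and $Y^{(0)}\perp A\mid\boldsymbol C$, then $\mathbb P(Y=1\mid A=0,\boldsymbol C)=\mathbb P(Y^{(0)}=1\mid A=1,\boldsymbol C)$ among the treated, and (1) is their causal risk ratio. We need these causal assumptions only for this interpretation.

### Sampling design

Let $S_0=1$ indicate eligibility as a control. We observe $N_1$ i.i.d. cases from the population with $Y=1$ and, independently, $N_0$ i.i.d. controls from the population with $S_0=1$. With $N=N_0+N_1$, the fraction $N_0/N$ has a limit in $(0,1)$.

This describes the CC and case–cohort designs. It also describes the test-negative design, which samples from a care-seeking population ($S=1$) that contains everyone with $Y=1$. There we put $S_0=S(1-Y)$ and split the sample by outcome; the sizes are random and $N_0/N$ converges almost surely.

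As in [4], we assume the following.

* **(A1) One-sided positivity.** $\pi(\boldsymbol C)<1$ almost surely.
* **(A2) Control exchangeability.** $\mathbb P(A=1\mid \boldsymbol C,S_0=1)=\pi(\boldsymbol C)$ almost surely. This includes $\mathbb P(S_0=1\mid\boldsymbol C)>0$, without which the left side is undefined.

### Matching estimator

Distances are measured between the logits of the fitted scores $\pi_N(\boldsymbol C_i)$, with equal scores at distance zero. The procedure of [4] uses two radii, $\rho_1$ and $\rho_2$.

*First stage.* Each treated control divides one unit of weight equally among the untreated controls within distance $\rho_1$. If there are none, the unit goes to a nearest untreated control.

*Second stage.* The *donors* of an untreated case $j$ are the untreated controls within distance $\rho_2$. Its weight $m_j$ is the average of their first-stage weights, or zero if it has no donors.

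The estimator is

$$
\hat\psi_{mRRT}=\frac{\text{number of treated cases}}{\sum_{j\text{ untreated case}}m_j},\tag{2}
$$

with an arbitrary value when this expression is undefined. Its convergence is proved in Appendix A.

## Discussion

Under exact matching, the first stage gives all untreated controls in a stratum the same weight, and the second stage averages a constant. Once this is seen, the dependence among the weights needs no analysis, because the estimator is a continuous function of finitely many sample proportions. Conditional means of weights, inclusion probabilities and potential outcomes all drop out of the proof.

Liu et al. introduce the finite score and zero radius within their proof, and we have listed them as hypotheses. Some restriction is necessary. Appendix B shows that radii equal to fixed multiples of a standard deviation can give an inconsistent estimator even when the score is known.

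Finiteness of the score is not essential. Under the conditions of Appendix C, which include a vanishing first radius, the asymptotic bias on the log scale is at most $\rho_2$ for any score distribution. That result gives no rate of convergence and does not address two radii shrinking at the same speed.

# Appendix

## A. Proof of convergence by counting

We state the setting of Appendix D of [4] as follows.

* **(A3) Exact matching on a consistently estimated finite score.** The covariate space has $K$ strata of positive probability, with $\pi=p_k$ on stratum $k$. With probability tending to one, the fitted scores divide the sample into groups $1,\dots,K$ such that, at both stages, two participants are within the radius exactly when they share a group. Group and stratum agree for all but $o_p(N)$ participants.

In [4], group $k$ is $\{i:\pi_N(\boldsymbol C_i)=p_k\}$, and matches and donors are taken within groups. Consistency of the score makes the probability of a wrong assignment tend to zero, so the last condition follows from Markov's inequality. The fitted scores may depend on the sample in any way.

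**Theorem 1** (Liu et al. [4]). *Under (A1)–(A3), $\hat\psi_{mRRT}\to\psi_{mRRT}$ in probability as $N\to\infty$.*

**Proof.** Let group $k$ contain $t_k$ treated controls, $u_k$ untreated controls and $v_k$ untreated cases. These differ by $o_p(N)$ from the counts in stratum $k$. Put $f_k=\mathbb P(\text{stratum }k\mid S_0=1)>0$. The law of large numbers, (A1) and (A2) give, in probability,

$$
\frac{t_k}{N_0}\to p_kf_k,\qquad \frac{u_k}{N_0}\to(1-p_k)f_k>0,\qquad \frac{v_k}{N_1}\to\mathbb P(A=0,\text{ stratum }k\mid Y=1).
$$

In particular, every $u_k$ is positive with probability tending to one. Each untreated control in group $k$ then receives $1/u_k$ from each of $t_k$ treated controls. All donors in the group thus have weight $t_k/u_k$, and so does every untreated case in it. Therefore

$$
\hat\psi_{mRRT}=\frac{(\text{number of treated cases})/N_1}{\sum_{k=1}^K (v_k/N_1)\,(t_k/u_k)}
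\;\longrightarrow\;
\frac{\mathbb E(A\mid Y=1)}{\mathbb E\left\{(1-A)\frac{\pi(\boldsymbol C)}{1-\pi(\boldsymbol C)}\,\middle|\, Y=1\right\}}.\tag{3}
$$

Multiply the numerator and denominator of the limit by $\mathbb P(Y=1)$. Since $\mathbb E\{Y(1-A)\mid\boldsymbol C\}=\{1-\pi(\boldsymbol C)\}\,\mathbb P(Y=1\mid A=0,\boldsymbol C)$, the result is (1). ∎

*Rare outcomes.* Liu et al. also allow outcome rarity as an approximate substitute for (A2). The same count measures the error. Suppose that controls are sampled at random from the non-cases and that $\mathbb P(Y=1\mid A,\boldsymbol C)\le\eta<1$. When $p_k>0$, the limit of $t_k/u_k$ is multiplied by

$$
\frac{\mathbb P(Y=0\mid A=1,\text{ stratum }k)}{\mathbb P(Y=0\mid A=0,\text{ stratum }k)}\in\left[1-\eta,\ \frac1{1-\eta}\right].
$$

Hence the estimator has a limit between $(1-\eta)\psi_{mRRT}$ and $\psi_{mRRT}/(1-\eta)$. Rarity alone cannot give exact consistency, since without covariates the limit is the odds ratio.

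## B. Inconsistency with fixed radius multipliers

The implementation in [4] takes $\rho_a=d_a\sigma_a$, where $\sigma_1$ and $\sigma_2$ are the standard deviations of the logit scores among controls and among untreated participants. Fix any $d_1,d_2\in(0,1]$.

Let $\boldsymbol C$ be uniform on $\{1,2,3\}$, with known logit scores $-\log2$, $\log 2$ and $-L$. Let $\mathbb P(Y=1\mid A,\boldsymbol C)=\eta\,\mathbb I(\boldsymbol C=2)$ with $0<\eta<1$, and sample controls at random from the non-cases. Since $Y\perp A\mid\boldsymbol C$, (A2) holds exactly and $\psi_{mRRT}=1$. Assumption (A1) also holds.

The large-sample limits of $\sigma_1$ and $\sigma_2$ tend to infinity with $L$ and are at most half the range, $(L+\log2)/2$. For a sufficiently large fixed $L$, both radii therefore eventually lie strictly between $\log4$ and $L-\log 2$. Levels 1 and 2 then form a single matching group, which contains every case.

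In this group, the ratio of treated to untreated cases tends to $2$. The corresponding ratio for controls tends to $(3-2\eta)/(3-\eta)$. The count in Appendix A gives

$$
\hat\psi_{mRRT}\to\frac{2(3-\eta)}{3-2\eta}>2 .
$$

## C. Proof of convergence for arbitrary score distributions

Write $X=\operatorname{logit}\pi(\boldsymbol C)\in[-\infty,\infty)$ and $\hat X_i=\operatorname{logit}\pi_N(\boldsymbol C_i)$. The point $-\infty$ is at distance zero from itself and at infinite distance from every real number. We replace (A3) by two conditions.

* **(A4)** $\mathbb P(S_0=1\mid\boldsymbol C)\ge c$ almost surely, for some $c>0$.
* **(A5)** Both $\rho_1\ge0$ and $\delta=\max_i|\hat X_i-X_i|$ tend to zero in probability.

The score need not have a density or be bounded away from zero or one. The proof borrows the convergence of nearest neighbors from Cover and Hart [11], an exchangeability argument from Stone [12], and a covering by short intervals from the theory of window estimates [13,14].

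**Theorem 2.** *Assume (A1), (A2), (A4) and (A5). Fix $\rho_2=r>0$, where $r$ is not the distance between two atoms of $X$. Then $\hat\psi_{mRRT}$ converges in probability to a constant $\psi_r$ with*

$$
e^{-r}\psi_{mRRT}\le\psi_r\le e^{r}\psi_{mRRT}.
$$

*Consequently, the estimator is consistent along some deterministic sequence $\rho_2\to0$, which may depend on the population, the fitting method and the first-stage radii.*

**Proof.** Define measures for the treated controls, untreated controls and untreated cases by

$$
\begin{aligned}
\tau(D)&=\mathbb P(A=1,X\in D\mid S_0=1),\\
\mu(D)&=\mathbb P(A=0,X\in D\mid S_0=1),\\
\nu(D)&=\mathbb P(A=0,X\in D\mid Y=1).
\end{aligned}
$$

By (A2), $d\tau=e^x\,d\mu$. By (A2) and (A4), $\mu(D)\ge c\,\mathbb P(A=0,X\in D)$, so $\nu\le G\mu$ with $G=1/\{c\,\mathbb P(Y=1)\}$.

Let $B(x,s)=[x-s,x+s]$. For real $x$ in the support of $\mu$, put

$$
w(x)=\frac{\tau\{B(x,r)\}}{\mu\{B(x,r)\}}\in[e^{x-r},e^{x+r}],
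$$

and put $w(-\infty)=0$. The last step of the proof of Theorem 1 does not use (A3), and shows that $\psi_{mRRT}=\mathbb E(A\mid Y=1)/\int e^x\,d\nu$, the integral being finite and positive. By the law of large numbers, the first assertion therefore follows, with $\psi_r=\mathbb E(A\mid Y=1)/\int w\,d\nu$, once we show that

$$
\frac1{N_1}\sum_{j\text{ untreated case}}|m_j-w(X_j)|\to0\quad\text{in probability.}\tag{4}
$$

Treated controls have finite logit scores, and with probability tending to one so does some untreated control. If also $\delta$ and $\rho_1$ are finite, no weight reaches $-\infty$, so cases with $X_j=-\infty$ contribute nothing to (4). Fix $M\ge5r$ and divide the remaining cases according to whether $|X_j|\le2M$. Probability and expectation formulas below are conditional on $N_0$ and $N_1$.

*Cases with $|X_j|\le 2M$.* For a treated control $t$, let $\Delta_t$ be the distance from $X_t$ to the nearest true logit score of an untreated control. Every first-stage match $\ell$ of $t$, including a forced match, satisfies

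$$
|X_\ell-X_t|\le \Delta_t+\rho_1+4\delta.\tag{5}
$$

For $s>0$, a given control is treated and has $\Delta_t>s$ with probability $\int[1-\mu\{B(x,s)\}]^{N_0-1}d\tau(x)$. This tends to zero because $\tau\ll\mu$. Thus, for fixed $0<\varepsilon<r/2$, the number $b$ of treated controls having a match at true distance greater than $\varepsilon$ is $o_p(N)$.

Let $T_j(s)$ and $U_j(s)$ count the treated and untreated controls with true logit score in $B(X_j,s)$. When $2\delta\le\varepsilon$, the donors of $j$ include all untreated controls in $B(X_j,r-\varepsilon)$ and none outside $B(X_j,r+\varepsilon)$. Each treated control distributes exactly one unit. Hence, provided $U_j(r-\varepsilon)>0$,

$$
\frac{T_j(r-2\varepsilon)-b}{U_j(r+\varepsilon)}\le m_j\le\frac{T_j(r+2\varepsilon)+b}{U_j(r-\varepsilon)}.
$$

The scores of the cases under consideration lie almost surely in the compact set $F=\operatorname{supp}\mu\cap[-2M,2M]$. On $F$, the function $\mu\{B(x,r/2)\}$ is bounded away from zero, as one sees by covering $F$ with finitely many intervals of radius $r/4$ centered in $F$. By the Glivenko–Cantelli theorem, the two bounds differ by $o_p(1)$, uniformly in $j$, from the values at $X_j$ of

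$$
w_\varepsilon^-(x)=\frac{\tau\{B(x,r-2\varepsilon)\}}{\mu\{B(x,r+\varepsilon)\}},\qquad
w_\varepsilon^+(x)=\frac{\tau\{B(x,r+2\varepsilon)\}}{\mu\{B(x,r-\varepsilon)\}}.
$$

Since $w^-_\varepsilon\le w\le w^+_\varepsilon$, these cases contribute at most $\int_F(w^+_\varepsilon-w^-_\varepsilon)\,d\nu+o_p(1)$ to (4).

The integrand is bounded uniformly in $\varepsilon$, and tends to zero with $\varepsilon$ unless $x-r$ or $x+r$ is an atom of $\mu$. The exceptional points form a countable set that, by the choice of $r$, contains no atom of $X$, so it is $\nu$-null. By dominated convergence, the contribution of these cases is $o_p(1)$.

*Cases with $2M<|X_j|<\infty$.* Cut the real line into half-open cells of length $r/2$, and place participants in cells by their true logit scores. Let $n_j$ be the number of untreated controls in the cell of case $j$. Let $H$ be the event that $\rho_1\le r$, $4\delta\le r$, and every cell of positive $\mu$-measure that meets $[-M,M]$ contains an untreated control. The probability of $H$ tends to one.

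On $H$, all $n_j$ of these controls are donors of $j$. So either $m_j=0$ or there are at least $(1+n_j)/2$ donors. By (5), a treated control $t$ can give weight to a donor of $j$ only if $|X_j-X_t|\le\Delta_t+4r$. This is impossible when $|X_t|\le M$, because then $\Delta_t\le r/2$. Hence, on $H$,

$$
m_j\le2\sum_{t:\,|X_t|>M}Z_{tj},\qquad Z_{tj}=\frac{\mathbb I(|X_j-X_t|\le\Delta_t+4r)}{1+n_j},\tag{6}
$$

where the sum is over treated controls. Set $Z_{tj}=0$ if case $j$ is treated or $X_j=-\infty$.

To bound the mean of $Z_{tj}$, condition on the data of the treated control $t$. Because $\nu\le G\mu$, this mean is at most $G$ times its value when case $j$ is replaced by an independent extra control. The extra control and the $N_0-1$ controls other than $t$ are exchangeable.

Among these $N_0$ controls, consider the untreated ones with finite logit scores, and let $\Delta'$ be their smallest distance from $X_t$. To each of them whose distance lies in $[\Delta',\Delta'+4r]$, assign the reciprocal of the number of untreated controls in its cell. Assign zero to all other controls. Whenever $Z_{tj}>0$, we have $\Delta'=\min(\Delta_t,|X_j-X_t|)$, and the extra control is assigned exactly $Z_{tj}$.

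The assigned values sum to at most one per cell. They are confined to two intervals of length $4r$, which together meet at most 18 cells. By exchangeability, each value has mean at most $18/N_0$. The conditional mean of the original $Z_{tj}$ is thus at most $18G/N_0$, and (6) gives

$$
\mathbb E\Bigg[\frac{\mathbb I(H)}{N_1}\sum_{\substack{j\text{ untreated case}\\ 2M<|X_j|<\infty}}\{m_j+w(X_j)\}\Bigg]\le36\,G\,\tau\{x:|x|>M\}+e^r\int_{|x|>2M}e^x\,d\nu .
$$

The right side does not depend on $N$ and tends to zero as $M\to\infty$. Markov's inequality and the first part now give (4).

Finally, only countably many values of $r$ are excluded. Choose admissible radii $r_k\downarrow0$. Then choose increasing integers $N^{(k)}$ such that, for $N\ge N^{(k)}$, the estimator with radius $r_k$ is within $1/k$ of $\psi_{r_k}$ with probability at least $1-1/k$. Using $\rho_2=r_k$ for $N^{(k)}\le N<N^{(k+1)}$ gives consistency. ∎
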